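# No Wolfe Line Search Accelerates the MH Conjugate Gradient Method on the Class of Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid conjugate gradient method MH of Fang, Wang, Ding and Sheng accepts any step length that satisfies a modified weak Wolfe condition. We show that no use of this freedom improves the order of its worst-case complexity. Fix the parameters of the method and of the line search. For every sufficiently large condition number κ and every horizon N, we construct one smooth strongly convex function of O(N) variables and one starting point. On this problem, every acceptable sequence of steps leaves a relative error of at least ½(1 − K/κ)^(k−1) at each iterate k ≤ N. The constant K is very large, but depends only on the fixed parameters. A matching upper bound shows that the dimension-free complexity has order κ log(1/ε) for the best line search as well as for the worst. The result also covers steepest descent with arbitrary fixed Wolfe constants.**

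***Index Terms*—unconstrained optimization, conjugate gradient method, Wolfe line search, sufficient descent, lower bound.**

## I. Introduction

Conjugate gradient methods for the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

use the gradients $h_k=\nabla f(x_k)$ to form the iteration

$$x_{k+1}=x_k+\alpha_kt_k,\qquad t_1=-h_1,\qquad t_k=-h_k+\beta_kt_{k-1}\quad(k\ge2). \tag{2}$$

The step $\alpha_k>0$ is usually required to satisfy the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta_0\alpha_kh_k^Tt_k, \tag{3}$$

$$h_{k+1}^Tt_k\ge\sigma h_k^Tt_k, \tag{4}$$

where $0<\delta_0<\sigma<1$.

In [1], Fang et al. proposed the parameter

$$\beta_k^{MH}=\frac{\|h_k\|^2-\mu_1\max\left\{\frac{(h_k^Tt_{k-1})(h_k^Th_{k-1})}{\|h_{k-1}\|\|t_{k-1}\|},\frac{(h_k^Tt_{k-1})^2}{\|t_{k-1}\|^2}\right\}}{\max\{t_{k-1}^T(h_k-\mu_2h_{k-1}),\ \|h_{k-1}\|^2+\mu_2|h_k^Tt_{k-1}|\}}, \tag{5}$$

with $0<\mu_1<1<\mu_2$. They proved sufficient descent, and proved $\liminf\|h_k\|=0$ under the modified weak Wolfe–Powell (MWWP) line search of [2]. We ask how good a rate can be added to this result by choosing the steps well.

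Suppose that $f$ is $\nu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\nu$. The optimal first-order complexity for relative accuracy $\varepsilon$ has order $\sqrt\kappa\log(1/\varepsilon)$ [3].

In [4], de Klerk et al. determined the worst-case rate of steepest descent with exact line search, which corresponds to order $\kappa\log(1/\varepsilon)$. In [5], Das Gupta et al. found examples on which two classical conjugate gradient methods with exact line search do no better. Such examples concern one step rule and leave the other acceptable steps open.

The choice of steps can matter. In [6], Altschuler and Parrilo reduced the factor $\kappa$ for gradient descent to about $\kappa^{0.787}$ by a predetermined schedule, with no line search conditions imposed. Lower bounds for predetermined schedules were obtained in [7], [8], and Jeong and Hong [9] proved that the rate of [6] is optimal among them. Those bounds do not apply to steps that depend on $f$, and adaptive steps can beat them on smooth convex functions [10].

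The closest result we know that covers all Wolfe steps is due to Asl and Overton [11]. It shows failure of the gradient method on a nonsmooth convex function, under a condition relating the function to the Armijo parameter.

In this paper, for fixed parameters, large $\kappa$ and any $N$, we construct a problem in $O(N)$ variables on which

$$f(x_k)-f^*\ge\tfrac12(1-K/\kappa)^{k-1}(f(x_1)-f^*),\qquad 1\le k\le N, \tag{6}$$

for every run of the MH method. Here $f^*=\min f$, and $K$ depends only on the parameters. The function is fixed before the steps are chosen. Hence the steps may be random, planned jointly, or computed with complete knowledge of $f$.

Sect. II isolates the properties of the method that we use and gives the upper bound. Sect. III constructs the function. Sect. IV proves (6), and Sect. V discusses its scope.

## II. Algorithm and Its Properties

**Algorithm MH** [1]

Initialization. Choose $x_1$, $0<\delta_1<\delta<\frac12$, $\delta<\sigma<1$ and $0<\mu_1<1<\mu_2$. Put $t_1=-h_1$ and $k=1$.

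Step 1. Stop if $h_k=0$.

Step 2. Choose any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kt_k$ satisfies the MWWP conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kh_k^Tt_k+\alpha_k\min\{-\delta_1h_k^Tt_k,\tfrac12\delta\alpha_k\|t_k\|^2\},$$

$$h_{k+1}^Tt_k\ge\sigma h_k^Tt_k+\min\{-\delta_1h_k^Tt_k,\delta\alpha_k\|t_k\|^2\}.$$

Step 3. Compute $t_{k+1}$ from (2) and (5), increase $k$, and return to Step 1.

We work with a larger class. Fix $0<\delta_0<\sigma<1$, $0<c\le1$ and $0<\theta<1$, and write $D_k=-h_k^Tt_k$. A run of (2), continued while $h_k\ne0$, is called *admissible* if it satisfies (3), (4) and the following two conditions.

**H 2.1:** $D_k\ge c\|h_k\|^2$ for $k\ge1$.

**H 2.2:** $0\le\beta_k\le\theta D_k/D_{k-1}$ for $k\ge2$.

The choice $\beta_k=0$ is always allowed, so the class includes steepest descent and arbitrary restarts.

The next lemma is essentially Lemmas 2.1 and 2.2 of [1]. The factor $1/\mu_2$ appears in the proof there but is dropped from the statement. It is essential here.

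**Lemma 2.1:** Every run of Algorithm MH is admissible with $\delta_0=\delta-\delta_1$, $\theta=1/\mu_2$ and $c=1-\theta$.

**Proof.** The numerator of (5) lies in $[0,\|h_k\|^2]$ and the denominator is positive, so $\beta_k\ge0$. The second entry of the denominator gives $\beta_k|h_k^Tt_{k-1}|\le\theta\|h_k\|^2$, which proves H 2.1. The first entry gives $\beta_k(h_k^Tt_{k-1}+\mu_2D_{k-1})\le\|h_k\|^2$, that is, $\mu_2\beta_kD_{k-1}\le D_k$. Both minima in Step 2 lie in $[0,\delta_1D_k]$, so (3) and (4) hold. ∎

Put $u_k=t_k/D_k$ and $a_k=\alpha_kD_k$, so that $x_{k+1}=x_k+a_ku_k$. Conditions (3) and (4) then read

$$f(x_{k+1})\le f(x_k)-\delta_0a_k,\qquad (h_{k+1}-h_k)^Tu_k\ge1-\sigma .$$

**Lemma 2.2:** For an admissible run, the weights $w_{jk}=\beta_{j+1}\cdots\beta_k/D_k$ satisfy

$$u_k=-\sum_{j\le k}w_{jk}h_j,\qquad 0\le w_{jk}\le\frac{\theta^{k-j}}{c\|h_j\|^2},\qquad a_kw_{kk}=\alpha_k. \tag{7}$$

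Moreover,

$$\|u_k\|\le\sum_{j\le k}\frac{\theta^{k-j}}{c\|h_j\|},\qquad D_k\le\frac{\|h_k\|^2}{1-\sigma}. \tag{8}$$

If $\xi,\zeta$ are two coordinates of $x$, with values $\xi_j,\zeta_j$ at $x_j$, then for any value of $a_k$,

$$\xi_k\zeta_{k+1}-\xi_{k+1}\zeta_k=-a_k\sum_{j\le k}w_{jk}\big(\xi_j\,\partial_\zeta f(x_j)-\zeta_j\,\partial_\xi f(x_j)\big). \tag{9}$$

**Proof.** Expanding (2) and using H 2.1 and H 2.2 gives (7), and hence the first part of (8). The second part follows from

$$D_k=\|h_k\|^2-\beta_kh_k^Tt_{k-1}\le\|h_k\|^2+\sigma\beta_kD_{k-1}\le\|h_k\|^2+\sigma D_k .$$

Let $\Omega_k=\xi_kt_k^\zeta-\zeta_kt_k^\xi$, where superscripts denote components. Since $x_k-x_{k-1}$ is a multiple of $t_{k-1}$, we have

$$\Omega_k=\beta_k\Omega_{k-1}-(\xi_kh_k^\zeta-\zeta_kh_k^\xi),$$

with the first term absent for $k=1$. The left side of (9) equals $\alpha_k\Omega_k$, and expanding the recurrence proves (9). ∎

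The upper bound follows by a standard argument.

**Theorem 2.1:** If $f$ is $\nu$-strongly convex with $L$-Lipschitz gradient and $\kappa=L/\nu$, then every admissible run satisfies

$$f(x_{k+1})-f^*\le\Big(1-\frac{2\delta_0(1-\sigma)c^2(1-\theta)^2}{\kappa}\Big)(f(x_k)-f^*).$$

**Proof.** The function values decrease, so $\|h_j\|^2\ge2\nu(f(x_k)-f^*)$ for $j\le k$. By (8), $\|u_k\|^{-2}\ge2\nu c^2(1-\theta)^2(f(x_k)-f^*)$. Condition (4) gives $La_k\|u_k\|^2\ge1-\sigma$. Now apply (3). ∎

## III. Test Function and Its Properties

The construction has three parts.

- A slow variable $p$ carries almost all of the error.
- A term $\Phi$ adds a small component in a new direction to each gradient. The curvature condition (4) makes every step long enough to switch off the current component and switch on the next.
- A stiff term $E$ attaches a chain of $T$ variables to each of these directions. Through (3), it limits the weight that a gradient can receive during the next $T$ iterations. After that time, the factor $\theta^T$ in (7) makes its further weight negligible.

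Chains that reveal one coordinate per iteration are a classical device [3], and $\Phi$ is a Huber function with a variable threshold.

From now on, $C$ denotes positive constants that depend only on $\delta_0,\sigma,c,\theta$. The integer $T$ is taken sufficiently large in terms of these four numbers alone. Set

$$b=T^{-8},\quad M=T^{30},\quad \eta=T^{-90},\quad B=T^{180},\quad 0<m\le1/B. \tag{10}$$

Given $N\ge1$, the variables are $x=(p,v)$ with $v=(q,y,z)$. Here $p$ and $q$ are scalars, $y=(y_0,\dots,y_N)$, and $z=(z_{ji})$ for $1\le j\le N$, $0\le i\le T$. We put $z_{j,T+1}=0$, and a subscript $+$ denotes the positive part. Define

$$r=mp,\qquad s_j=\eta y_{j-1}-y_j-bz_{j0}\quad(1\le j\le N),\qquad \rho=\|s_+\|,\qquad\gamma=m\|x\|/T,$$

$$\Phi(x)=\max_{0\le\tau\le1}\Big(\tau\gamma\rho-\frac{\tau^2\gamma^2}{2B}\Big)=\frac B2\Big(\rho^2-(\rho-\gamma/B)_+^2\Big),$$

$$E(x)=\frac M2\min_{p'\in R}\Big[(p'-p)^2+\sum_j(z_{j0}-z_{j1}-bmp')_+^2\Big]+\frac M2\sum_j\sum_{i=1}^T(z_{ji}-z_{j,i+1})^2 .$$

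The test function is

$$f=F+E,\qquad F=\tfrac m2p^2+m\|v\|^2+\Phi. \tag{11}$$

The starting point $x_1$ has $p=1/m$, $q=y_0=1$, and all other coordinates zero. Since $f\ge0$ and $f(0)=0$, we have $f^*=0$.

**Lemma 3.1:** $F$ is $(m/2)$-strongly convex, $E$ is convex with $4M$-Lipschitz gradient, and $\nabla f$ is $5B$-Lipschitz.

**Proof.** Write $s=Sx$, where $\|S\|\le2$. The function $\rho$ is convex, and $\rho^2/2$ has 4-Lipschitz gradient. The identity

$$2\|x\|\rho=(\|x\|+\rho)^2-\|x\|^2-\rho^2$$

therefore shows that $\|x\|\rho+\frac52\|x\|^2$ is convex. Hence $\Phi+(3m/T)\|x\|^2$ is a maximum of convex functions, which proves the claim for $F$.

Let $\Pi_\gamma$ be the projection onto the ball of radius $\gamma$ about the origin. Differentiation gives

$$\nabla\Phi=S^{\top}\Pi_\gamma(Bs_+)+\frac mT(\rho-\gamma/B)_+\frac{x}{\|x\|},\qquad\|\nabla\Phi\|\le4\gamma, \tag{12}$$

with $\nabla\Phi(0)=0$. The projection is 1-Lipschitz in its argument and in its radius, so the first term is $(4B+1)$-Lipschitz. The factor $(\rho-\gamma/B)_+$ is 3-Lipschitz and at most $2\|x\|$, so the second term is $(7m/T)$-Lipschitz.

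The minimum in $E$ is the squared distance from $(p,(z_{j0}-z_{j1})_j)$ to the convex cone $\{(p',\zeta):\zeta_j\le bmp'\text{ for all }j\}$. The linear map from $x$ to $p$ and all the differences $z_{ji}-z_{j,i+1}$ has norm at most 2. This proves the claim for $E$. Adding the Lipschitz constants completes the proof. ∎

Let $p'$ be the minimizer in $E$. Put $g_{j0}=(z_{j0}-z_{j1}-bmp')_+$, put $g_{ji}=z_{ji}-z_{j,i+1}$ for $1\le i\le T$, and put $g_{j,-1}=0$. Then

$$\begin{gathered}p'-p=bm\sum_jg_{j0},\qquad E=\tfrac M2\big((p'-p)^2+\|g\|^2\big),\\ \partial_pE=-M(p'-p),\qquad \partial_{z_{ji}}E=M(g_{ji}-g_{j,i-1}).\end{gathered} \tag{13}$$

**Lemma 3.2:** Suppose that $p>0$, $\|v\|\le2p/M$ and $E(x)\le T^8r^2$. Let $h=\nabla f(x)$. Then:

(i) $\|\nabla F-(r,0)\|\le5r/T$ and $r/2\le\partial_pf\le3r/2$.

(ii) $Mg_{j0}\le2\|h\|$, $\ ME\le9T^2\|h\|^2$ and $\|h\|^2\le8r^2+16ME$.

(iii) $\sum_j\sum_{i\ge1}z_{ji}^2\le r^2$, and $\sum_{i=0}^Tz_{ji}\le2br$ for each $j$.

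(iv) If $g_{j0}>0$, then $z_{j0}\ge br/2$.

**Proof.** By (13), $\|g\|\le\sqrt2\,T^{-11}r$ and $p'\ge p$. Thus $g_{j0}>0$ implies $z_{j0}-z_{j1}>br$, and

$$p(p'-p)=br\sum_jg_{j0}\le\sum_j(z_{j0}-z_{j1})g_{j0}\le\sqrt2\,\|v\|\|g\|.$$

It follows that $M(p'-p)\le3\|g\|$. Also $\|\nabla F-(r,0)\|\le2m\|v\|+4\gamma\le5r/T$. These two estimates give (i).

By (i), $\|\nabla_zE\|\le\|h\|+5r/T\le2\|h\|$. The number $Mg_{j0}$ is a component of $\nabla_zE$, and each $Mg_{ji}$ is a partial sum of the components in block $j$. Hence $Mg_{j0}\le2\|h\|$ and $M\|g\|\le2(T+1)\|h\|$. Now (ii) follows from $E\le M\|g\|^2$, $\|\nabla E\|^2\le8ME$ and $\|\nabla F\|\le2r$.

For $i\ge1$ we have $z_{ji}=g_{ji}+\dots+g_{jT}$. Therefore

$$\sum_j\sum_{i\ge1}z_{ji}^2\le T^2\|g\|^2,\qquad |z_{ji}|\le\sqrt T\|g\|\le br/T^2\quad(i\ge1).$$

Furthermore, $z_{j0}\le z_{j1}+bmp'+g_{j0}\le br(1+3/T^2)$. This proves (iii). If $g_{j0}>0$, then $z_{j0}>br-|z_{j1}|$, which proves (iv). ∎

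## IV. Lower Bound for the Algorithm

Consider any admissible run on (11) from $x_1$. Write $p_k,q_k,v_k,r_k,\gamma_k$ for the values at $x_k$, and set

$$e_k=\frac{E(x_k)}{r_k^2},\quad A_k=\frac{a_k}{r_k^2},\quad R_k=\frac{r_k}{q_k},\quad \omega_{ji}=\frac{a_iw_{ji}q_j^2}{q_iq_{i+1}},\quad \Lambda_j(k)=\sum_{i=j}^{k-1}\omega_{ji}.$$

Thus $\Lambda_j(k)$ is a rescaled total weight given to $h_j$ before iteration $k$.

**Lemma 4.1:** For $1\le k\le N$, the run reaches $x_k$ and the following statements hold.

(a) $p_k,q_k>0$, $\ \|v_k\|\le p_k/M$ and $e_k\le T^6$.

(b) $s_j(x_k)\le0$ for $j\ne k$, and $Bs_k(x_k)\ge\gamma_k$.

(c) For $i<k$, both $r_{i+1}/r_i$ and $q_{i+1}/q_i$ lie in $[1-T^8m,1]$, and

$$A_i\le T^7,\quad \alpha_i\ge T^{-67},\quad e_{i+1}\le e_i+T^3,\quad R_i\le(1-T^{-68}m)R_{i+1}.$$

(d) $\Lambda_j(i)\le3T$ whenever $j<i\le\min\{k,j+T+1\}$.

**Proof.** We use induction on $k$. At $x_1$ we have $r_1=q_1=1$, $\|v_1\|=\sqrt2$, $E=0$ and $s=(\eta,0,\dots,0)$, so the assertions hold. Suppose that they hold up to some $k<N$.

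Lemma 3.2 applies at $x_1,\dots,x_k$. In particular, $\|h_j\|\ge r_j/2\ge r_k/2$ for $j\le k$. The run therefore continues, and (8) gives

$$\|u_k\|\le C/r_k. \tag{14}$$

By (b) and (12), for $j\le k$,

$$\nabla_vf(x_j)=m_jv_j+d_j,\qquad d_j=\gamma_j\nabla_vs_j+\nabla_vE(x_j), \tag{15}$$

where $2m\le m_j\le3m$ and $r_j/T\le\gamma_j\le2r_j/T$. The vector $d_j$ has no $q$-component.

Put $\bar\theta=(1+\theta)/2$. By (10), for large $T$,

$$\theta(1-T^8m)^{-2}\le\bar\theta,\qquad(1-T^8m)^{-T-1}\le3/2. \tag{16}$$

We divide the induction step into five parts.

*Part 1: the step is not too long.* Assume for the moment that $A_k\le T^7$. In this part we use (3), but not (4), for the $k$th step.

By (14), $\|x_{k+1}-x_k\|\le CT^7mp_k$. By (7) and Lemma 3.2(i), $p_{k+1}\le p_k$. By (7), (15) and (16),

$$0\le q_k-q_{k+1}=a_k\sum_{j\le k}w_{jk}m_jq_j\le CT^7mq_k .$$

Hence the bounds on the two ratios in (c) hold for $i=k$, and $\|v_{k+1}\|\le2p_{k+1}/M$. From (7) and (16), for $j\le i\le k$,

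$$a_iw_{ji}\le\omega_{ji}\le CT^7\bar\theta^{\,i-j}r_j^2/\|h_j\|^2 . \tag{17}$$

Apply (9) with $\xi=q$ and with $\zeta$ running over the coordinates of $v$. The terms $m_jv_j$ in (15) cancel. Dividing the identity for step $i$ by $q_iq_{i+1}$ and summing, we get

$$\frac{v_l}{q_l}=v_1-\sum_{j<l}\Lambda_j(l)\frac{d_j}{q_j},\qquad l\le k+1. \tag{18}$$

Convexity of $F$, Lemma 3.2(i) and (14) give

$$F(x_{k+1})\ge F(x_k)-r_k(p_k-p_{k+1})-Ca_k/T.$$

Combining this with (3) yields

$$\frac{E(x_{k+1})}{r_k^2}\le e_k+\frac{p_k-p_{k+1}}{r_k}-\frac{\delta_0}2A_k . \tag{19}$$

The right side is at most $CT^7$, so Lemma 3.2 also applies at $x_{k+1}$.

Next, for $l\le k+1$ we have $z_{ji}(x_l)=0$ whenever $i\ge l-j$. This is true for $l=1$. If it is true at $x_l$ with $l\le k$, then (13), (15) and $p'>0$ show that $\partial_{z_{ji}}f(x_l)=0$ for $i\ge l+1-j$. Since $x_{l+1}-x_1$ is a combination of $h_1,\dots,h_l$, the assertion follows by induction on $l$.

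Let $\max\{1,k-T\}\le j\le k$. For $l\le k$, the components of $\nabla_zE(x_l)$ in block $j$ sum to $Mz_{jT}(x_l)=0$. Summing (18) over that block gives

$$\sum_{i=0}^Tz_{ji}(x_{k+1})=b\,\Lambda_j(k+1)\,\gamma_j\,q_{k+1}/q_j .$$

By Lemma 3.2(iii), the left side is at most $2br_{k+1}$. Using $\gamma_j\ge r_{k+1}/T$ and (16), we obtain $\Lambda_j(k+1)\le3T$. This proves (d).

We can now improve the estimate of the middle term of (19). For $j\ge k-T$ use $a_kw_{jk}\le\omega_{jk}\le3T$ and $r_j/r_k\le3/2$. For the remaining $j$ use (7). Then

$$\frac{p_k-p_{k+1}}{r_k}\le\frac32\sum_{j\le k}a_kw_{jk}\frac{r_j}{r_k}\le\frac{27}4T(T+1)+CT^7\theta^T\le8T^2 .$$

Also $e_{k+1}-E(x_{k+1})/r_k^2\le2T^{16}m\le1$. Therefore

$$0\le e_{k+1}\le e_k+T^3-\tfrac12\delta_0A_k . \tag{20}$$

In particular, $A_k\le CT^6<T^7$.

If the actual step had $A_k>T^7$, we could shorten it so that $A_k=T^7$. By convexity of $f$, the shortened step would still satisfy (3), and the argument above would give a contradiction. So $A_k\le T^7$, and all conclusions of this part hold for the actual step.

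*Part 2: the step is not too short.* Lemma 3.2(i) gives

$$\|\nabla F(x_{k+1})-\nabla F(x_k)\|\le11r_k/T.$$

By (14), $F$ contributes at most $C/T$ to $(h_{k+1}-h_k)^Tu_k$. Hence (4) and Lemma 3.1 imply

$$4Ma_k\|u_k\|^2\ge(1-\sigma)/2 . \tag{21}$$

Thus $a_k\ge r_k^2/(CM)$. By (8) and Lemma 3.2(ii), $D_k\le CMT^6r_k^2$. It follows that

$$\alpha_k=a_k/D_k\ge T^{-66}/C\ge T^{-67}.$$

Now apply (9) to $p$ and $q$. Since $m_jp_j-\partial_pf(x_j)\ge r_j/2$,

$$p_kq_{k+1}-p_{k+1}q_k=-a_k\sum_{j\le k}w_{jk}q_j\big(m_jp_j-\partial_pf(x_j)\big)\le-\tfrac12m\alpha_kp_kq_k .$$

Division by $p_{k+1}q_k$ gives $R_k/R_{k+1}\le1-T^{-68}m$. This completes (c). With $R_0=1$, we also have $1\le R_i\le R_{i+1}\le2R_i$ for $0\le i\le k$.

*Part 3: $e_{k+1}\le T^6$.* If $e_k\le T^6/2$, this follows from (20). Otherwise (c) gives $e_j\ge T^6/4$ for $\max\{1,k-T\}\le j\le k$. For these $j$, Lemma 3.2(ii) yields $\|h_j\|^2\ge MT^4r_k^2/36$. By (8),

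$$r_k\|u_k\|\le\frac{C}{T^2\sqrt M}+C\theta^T\le\frac{C}{T^2\sqrt M}.$$

Then (21) gives $A_k\ge T^4/C$, and (20) gives $e_{k+1}\le e_k\le T^6$.

*Part 4: proof of (b).* For $l\le k+1$, put

$$\lambda_j(l)=\Lambda_j(l)\frac{\gamma_j}{q_j}\quad(1\le j<l),\qquad \pi_j(l)=\sum_{i<l}\Lambda_i(l)\frac{Mg_{j0}(x_i)}{q_i}\quad(1\le j\le N).$$

Set $\lambda_0(l)=1$, and $\lambda_j(l)=0$ for $j\ge l$. These quantities are nonnegative and nondecreasing in $l$. By (18),

$$\frac{y_j(x_l)}{q_l}=\lambda_j(l)-\eta\lambda_{j+1}(l),\qquad\frac{z_{j0}(x_l)}{q_l}=b\lambda_j(l)-\pi_j(l). \tag{22}$$

Abbreviate $\lambda_j=\lambda_j(k+1)$ and $\pi_j=\pi_j(k+1)$. By (c), (d) and (17), for $1\le j\le k$,

$$T^{-67}\le\alpha_j\le\Lambda_j(k+1)\le3T+CT^7\bar\theta^{\,T}\le4T .$$

Consequently,

$$T^{-68}R_j\le\lambda_j\le8R_j,\qquad0\le j\le k. \tag{23}$$

We claim that

$$b\pi_j\le\lambda_j/2,\qquad1\le j\le N. \tag{24}$$

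If $\pi_j=0$, there is nothing to prove. Otherwise let $l\le k$ be the last index with $g_{j0}(x_l)>0$. Lemma 3.2(iv) and (22) give $b\lambda_j(l)-\pi_j(l)\ge bR_l/2$. Hence $\pi_j(l)\le b\lambda_j$ and $R_l\le2\lambda_j$. Using (17), $Mg_{j0}(x_i)\le2\|h_i\|$ and $\|h_i\|\ge r_i/2$, we find

$$\pi_j-\pi_j(l)=\sum_{i\le l}\sum_{i'=l}^{k}\omega_{ii'}\frac{Mg_{j0}(x_i)}{q_i}\le CT^7\sum_{i\le l}\sum_{i'\ge l}\bar\theta^{\,i'-i}R_i\le CT^7R_l .$$

Thus $\pi_j\le CT^7\lambda_j$, and (24) follows because $b=T^{-8}$. In particular, $\pi_j=0$ for $j>k$.

By (22),

$$\frac{s_j(x_{k+1})}{q_{k+1}}=\eta(\lambda_{j-1}+\lambda_{j+1})-(1+\eta^2+b^2)\lambda_j+b\pi_j .$$

There are three cases.

(i) If $j\le k$, then (23) gives $\eta(\lambda_{j-1}+\lambda_{j+1})\le24\eta R_j\le\lambda_j/2$. With (24), this shows that $s_j(x_{k+1})\le0$.

(ii) If $j>k+1$, every term vanishes.

(iii) If $j=k+1$, then

$$Bs_{k+1}(x_{k+1})=B\eta\lambda_kq_{k+1}\ge T^{22}R_kq_{k+1}\ge T^{22}r_{k+1}/2\ge\gamma_{k+1}.$$

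This proves (b).

*Part 5: the bound on $v_{k+1}$.* By (22)–(24), the coordinates $y_j$ and $z_{j0}$ of $x_{k+1}$ vanish for $j>k$. For $j\le k$, their absolute values are at most $CT^8R_jq_{k+1}$. We also have $q_{k+1}\le r_{k+1}$, and Lemma 3.2(iii) controls the remaining coordinates. The geometric growth of $R_j$ in (c) now gives

$$\frac{\|v_{k+1}\|^2}{r_{k+1}^2}\le2+CT^{16}\sum_{j=0}^k\Big(\frac{R_j}{R_{k+1}}\Big)^2\le\frac{CT^{84}}m .$$

Hence $\|v_{k+1}\|^2/p_{k+1}^2\le CT^{84}m\le M^{-2}$. This completes (a) and the induction. ∎

**Theorem 4.1:** Fix $0<\delta_0<\sigma<1$, $0<c\le1$ and $0<\theta<1$. There are constants $T$, $K$ and $\kappa_0\ge2K$, depending only on these numbers, with the following property. For every $\kappa\ge\kappa_0$ and $N\ge1$, there are a function $f$ on $R^{N(T+2)+3}$ and a point $x_1$ such that:

(i) $f$ is $\nu$-strongly convex with $L$-Lipschitz gradient, where $L/\nu=\kappa$;

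(ii) $f(x_1)>f^*$, and every admissible run from $x_1$ satisfies

$$f(x_k)-f^*\ge\tfrac12(1-K/\kappa)^{k-1}(f(x_1)-f^*),\qquad1\le k\le N.$$

In particular, this applies to every run of Algorithm MH with fixed parameters, and to every run of steepest descent satisfying (3) and (4).

**Proof.** Take $\kappa_0=10B^2$, $K=20T^8B$ and $m=10B/\kappa$, and use the function (11). Lemma 3.1 gives (i) with $\nu=m/2$ and $L=5B$. At the starting point,

$$0<f(x_1)=\frac1{2m}+2m+\Phi(x_1)\le\frac1m .$$

By Lemma 4.1(c),

$$f(x_k)\ge\frac{r_k^2}{2m}\ge\frac1{2m}(1-T^8m)^{2(k-1)}\ge\frac12(1-2T^8m)^{k-1}f(x_1).$$

Since $2T^8m=K/\kappa$ and $f^*=0$, this is (ii). The last assertion follows from Lemma 2.1 and the choice $\beta_k=0$. ∎

**Corollary 4.1:** Fix the parameters as in Theorem 4.1.

(i) Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$. There is a problem with $L/\nu=\kappa$ on which every admissible run needs at least $\frac{\kappa}{4K}\log\frac1\varepsilon$ steps to reduce $f-f^*$ by the factor $\varepsilon$. On every problem with this ratio, every admissible run needs only $O(\kappa\log\frac1\varepsilon)$ steps.

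(ii) For every $N\ge1$, there are a convex function with $L$-Lipschitz gradient and unique minimizer $x^*$, and a point $x_1\ne x^*$, such that every admissible run satisfies

$$f(x_N)-f^*\ge\frac{L\|x_1-x^*\|^2}{8\kappa_0N}.$$

**Proof.** For (i), take $N>1+\frac\kappa{4K}\log\frac1\varepsilon$. Use $1-K/\kappa\ge\exp(-2K/\kappa)$ and $\log\frac1{2\varepsilon}\ge\frac12\log\frac1\varepsilon$. The upper bound is Theorem 2.1.

For (ii), take $\kappa=\kappa_0N$. Then $(1-K/\kappa)^{N-1}\ge1/2$ and $f(x_1)-f^*\ge\frac L{2\kappa}\|x_1-x^*\|^2$. ∎

## V. Conclusion

On smooth strongly convex functions, the convergence theorem of [1] can be sharpened to a complexity of order $\kappa\log(1/\varepsilon)$. With fixed parameters and unrestricted dimension, no choice of acceptable steps or restarts improves this order. The same holds for strong Wolfe steps, which are special cases of (3) and (4). For steepest descent, it follows that the acceleration by step lengths found in [6] cannot be achieved within the Wolfe conditions with any fixed constants.

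The constants $K$ and $\kappa_0$ are very large, so the theorem determines the order of complexity and does not predict iteration counts at moderate $\kappa$. The test function is not quadratic, and its dimension grows with $N$. The proof also needs $\theta<1$, so it does not cover the undamped Fletcher–Reeves or Dai–Yuan methods.
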